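# Fully Dynamic $k$-Median, $k$-Means and Minimum-Norm Clustering with Outliers and Constant Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric $k$-clustering with $z$ outliers under point insertions and deletions. The cost of a set of centers is a monotone symmetric norm of the distances from the points to the centers, after the $z$ largest distances are dropped. We give a deterministic reduction that turns any static $\gamma$-approximation for this problem in general metrics into a fully dynamic $O(\gamma^9)$-approximation that changes **$O(1)$ centers per update in the worst case**. Neither $k$ nor $z$ is ever exceeded, and the hidden constants are absolute.

For $k$-median and $k$-means with outliers, this gives constant approximation and constant worst-case recourse with polynomial update time. Earlier fully dynamic low-recourse algorithms for these objectives are faster, but they allow no outliers and their recourse is polylogarithmic in the aspect ratio.

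## 1 Introduction

In metric $k$-clustering, we summarize a set $V$ of points by at most $k$ centers $S\subseteq V$ and pay for the distances $d(x,S)$. A few noisy points can dictate the entire solution, so it is common to let the solution ignore $z$ *outliers* [CKMN01].

Given a monotone symmetric norm $f$, let $\mathrm{cl}(S,V)$ be the value of $f$ on the vector $(d(x,S))_{x\in V}$ with its $z$ largest entries removed. The norms $\ell_1$, $\ell_2$ and $\ell_\infty$ give $k$-median, the square root of $k$-means, and $k$-center. General norms also capture objectives such as ordered $k$-median [CS19].

**The dynamic setting:** Each *update* inserts a point into $V$ or deletes one. An algorithm is judged by its approximation ratio, its update time and its *recourse*, the number of points that enter or leave $S$ in an update. Low recourse, also called consistency [LV17], is a structural requirement. Even with unlimited time, it is not clear that a slowly changing sequence of good solutions can be found online.

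**The state of the art for clustering with low recourse:** Without outliers, $k$-center admits a constant approximation with constant worst-case recourse [ŁHG+24, FS25]. Bhattacharya, Costa, Farokhnejad, Lattanzi and Parotsidis [BCF+25] combined constant approximation and constant amortized recourse with $\tilde O(k)$ update time, and proposed outliers as a direction for future work. Grilnberger and Skarlatos [GS26] made these bounds worst-case.

For $k$-median, the published recourse bounds grow with the aspect ratio $\Delta$. Following [BCG+24], the algorithm of [BCF25] has $O(\log^2\Delta)$ amortized recourse. Fan [Fan26] obtains $O(\log^3\Delta)$ worst-case recourse, also for $k$-means. Both have $\tilde O(k)$ update time.

With outliers, the closest result is a bicriteria algorithm for $k$-median that handles only insertions and exceeds the outlier budget [GKLX21]. This leaves the following question.

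> **Q: Are constant approximation and constant recourse possible beyond $k$-center, and with an exact outlier budget?**

**Our contribution:** We show that they are, for every norm.

**Theorem 1.1 (informal).** *For every monotone symmetric norm, fully dynamic $k$-clustering with $z$ outliers admits an $O(1)$-approximation with $O(1)$ worst-case recourse. The update time is polynomial whenever the static problem has a polynomial-time $O(1)$-approximation and the norm can be evaluated efficiently.*

A dynamic algorithm also solves the static problem, so a static approximation is necessary for polynomial update time. Already for $z=0$, the theorem removes the dependence on $\Delta$ from the recourse of $k$-median and $k$-means. We do not match the $\tilde O(k)$ update times above, and our constants are large. Appendix A compares the results.

**Related work:** Insertion-only consistent clustering is studied in [LV17, FLNS21], and recourse relative to the best offline sequence of solutions in [BLY25]. Dynamic $k$-center with outliers is studied for its running time in doubling metrics in [PPP23]. The first static constant approximations that respect both budgets are in [CKMN01] for $k$-center, [Che08] for $k$-median and [KLS18] for $k$-means.

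### 1.1 Technical Overview

**The algorithm of [BCF+25]:** Its core maintains nested independent sets. They order the points so that each prefix is a good solution for its size, and the output is the prefix of length $k$.

With outliers, no such order exists. For $k\ge3$, take $k$ tight groups of $k-1$ points and $k-1$ loose groups of $k$ points, all far apart, and let $z=k(k-1)$. A good solution with $k$ centers uses only tight groups. A good solution with $k-1$ centers uses only loose groups.

**Varying the outlier budget:** Let $g(s)$ be, roughly, the optimal cost with $z-s$ outliers. An update shifts $g$ by at most one position. We track a *width* $\ell$ at which $g(\ell)/g(-\ell)$ crosses a large constant.

Just below this width, $g$ is flat. We can therefore afford a solution with $\ell-1$ outliers to spare, and it stays good for $\ell-1$ updates. If the next such solution differs from it in only $O(\ell)$ centers, we have time to move between them at constant speed.

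**Obtaining good recourse:** At width $\ell$, the function $g$ is steep. So no cheap modification of a good solution for $g(-\ell)$ can serve many more than $\ell$ additional points. This makes such solutions rigid. Apart from $O(\ell)$ exceptions, each cluster of one nearly coincides with a cluster of the next, or consists entirely of outliers of the next. For clusters of the first kind, a local descent finds the same center in both solutions.

**Breaking ties:** Clusters of the second kind can be numerous. We show that almost all of them are then isolated groups of one common size, so that they are interchangeable. What remains is to choose a given number of groups of small total norm. A general norm does not rank the groups individually, so we solve this problem with a second dynamic algorithm, which has its own width.

These steps give our main theorem.

**Theorem 1.2.** *Let $f$ be a monotone symmetric norm. Suppose we are given a static $\gamma$-approximation algorithm for $f$ that accepts any finite metric and any budgets. Then there is a fully dynamic algorithm that maintains $S\subseteq V$ with $|S|\le k$ and*
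$$\mathrm{cl}(S,V)\le O(\gamma^9)\cdot\mathrm{OPT}(V),$$
*and has $O(1)$ worst-case recourse. Both hidden constants are absolute. Each update makes $O(k+z)$ static calls on at most $n=|V|$ points. The remaining work is deterministic and takes $\mathrm{poly}(n,k,z,\log\Delta)$ steps and evaluations of $f$.*

Exhaustive search gives $\gamma=1$ for every norm. Krishnaswamy, Li and Sandeep [KLS18, Theorems 1.2 and 1.3] give polynomial-time $(7.081+\epsilon)$- and $(53.002+\epsilon)$-approximations for metric $k$-median and $k$-means with outliers, violating neither budget. Hence:

**Corollary 1.3.** *Fully dynamic $k$-median and $k$-means with $z$ outliers admit an $O(1)$-approximation with $O(1)$ worst-case recourse and polynomial update time.*

**Remark 1.4.** If the static algorithm is randomized, our guarantees hold whenever all its calls succeed. Repeating each call with fresh randomness and keeping the best answer ensures this with high probability over any prescribed number of updates, even against an adaptive adversary.

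**Earlier ideas that we use:** Phases whose length depends on the stability of the optimum, and the matching of well-separated centers, come from [FLNS21, BCF25]. Our descent is a variant of their robust centers, which go back to [MP03]. Slowly varying windows and gradual migration appear in [Fan26]; see also [GS26]. Solving for a shifted budget in order to survive many updates is the idea behind the buffered sparsifier of [BCF+25]. Our hybrids are in the spirit of the merging steps in [JV01, Che08].

### 1.2 Preliminaries and Notations

Points come from a finite ground metric space $(\mathcal X,d)$ in which distinct points are at distance between $1$ and $\Delta$. They have fixed identifiers, which we use to break ties. The budgets $k\ge1$ and $z\ge0$ are fixed. The input after $t$ updates is $V^{(t)}$, with $V^{(0)}=\emptyset$. We let $\mathrm{OPT}(V)$ be the minimum of $\mathrm{cl}(S,V)$ over $S\subseteq V$ with $|S|\le k$.

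We write $\mathrm{Ball}_V(x,r)=\{y\in V:d(x,y)\le r\}$ and $a^+=\max\{a,0\}$, and use $\oplus$ for symmetric difference. Throughout,
$$\alpha=2\gamma,\qquad \Gamma=6\alpha^4,\qquad \beta=1+\alpha\Gamma,\qquad A=1000\alpha\beta.$$

The norm $f$ is defined on finitely supported sequences, so vectors may be padded with zeros. We use two standard facts about nonnegative vectors without comment.

- The norm of a concatenation is at most the sum of the norms.
- If each entry of $u$ is charged to an entry of $v$ that is at least as large, and no entry of $v$ is charged more than $j$ times, then $f(u)\le jf(v)$.

**Definition 1.5 (Clustering and slack).** A *clustering* $\sigma$ of $V$ consists of a set $S\subseteq\mathcal X$ of at most $k$ centers, a set $X\subseteq V$ of *inliers*, and a map $\sigma:X\to S$. The preimages of the centers are its *clusters*, and the points of $V\setminus X$ are its *outliers*. We define
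$$\mathrm{cost}(\sigma)=f\big((d(x,\sigma(x)))_{x\in X}\big),\qquad \mathrm{slack}(\sigma)=(z-|V\setminus X|)+(k-|S|).$$
For an integer $s$, let $g_V(s)$ be the least cost of a clustering of $V$ with slack at least $s$, or $\infty$ if there is none.

The function $g_V$ is nondecreasing, finite for $s<k+z$, and infinite for $s>k+z$. Also $g_V(0)\le\mathrm{OPT}(V)$. Removing deleted points and treating inserted points as outliers shows that
$$g_{V'}(s-t)\le g_V(s)\qquad\text{whenever }|V\oplus V'|\le t.\tag{1}$$

**Definition 1.6 (Safe and full).** A clustering is *$s$-safe* if it has at most $(z-s)^+$ outliers and at most $k-(s-z)^+$ centers. It is *full* if it has $k$ centers or no outliers.

An $s$-safe clustering has slack at least $s$, and the converse holds for full clusterings. We can *fill* any clustering by turning outliers into centers that serve themselves until it is full. This preserves its cost and does not decrease its slack. If a $0$-safe clustering $\sigma$ has centers $S\subseteq V$, then $\mathrm{cl}(S,V)\le\mathrm{cost}(\sigma)$.

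**Lemma 1.7.** *If $g_V(s)<\infty$, one static call yields a full, $s$-safe clustering $\mathtt{Static}(s)$ of cost at most $\alpha g_V(s)$. Each of its centers lies in its own cluster, and each inlier is assigned to a nearest center.*

*Proof.* The case $V=\emptyset$ is trivial. Otherwise, fill a clustering that attains $g_V(s)$, drop its empty clusters, and move each center to the nearest point of its cluster. This at most doubles each distance. So the static algorithm, run with $k-(s-z)^+$ centers and $(z-s)^+$ outliers, returns a solution of cost at most $2\gamma g_V(s)$. Make its centers inliers, fill it, and assign all inliers to nearest centers. ∎

## 2 Our Dynamic Algorithm (Theorem 1.2)

We first describe three subroutines. We then give the algorithm and analyze it.

### 2.1 The Subroutines $\mathtt{Width}$, $\mathtt{Hybrid}$ and $\mathtt{Anchor}$

We use the first subroutine twice, so we state it abstractly.

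**Lemma 2.1 ($\mathtt{Width}$).** *Let $\Lambda\ge1$. Let $g_0,g_1,\ldots:\mathbb Z\to[0,\infty]$ be nondecreasing, finite at $0$, and infinite for large arguments. Let $D_1,D_2,\ldots$ be positive integers such that, for $\{j,j'\}=\{i-1,i\}$,*
$$g_{j'}(s-D_i)\le g_j(s)\qquad\text{whenever }g_j(s)\le\alpha^2\Lambda\, g_j(0).$$
*Given $D_i$ and estimates $g_i\le\tilde g_i\le\alpha g_i$ online, we can compute integers $\ell_i\ge1$ with $|\ell_i-\ell_{i-1}|\le D_i$ and*
$$g_i(\ell_i)>\Lambda\, g_i(-\ell_i),\qquad g_i(\ell_i-1)\le\alpha^2\Lambda\, g_i(1-\ell_i).$$

*Proof.* For $1\le a\le\alpha^2\Lambda$, let $\lambda_i(a)$ be the least $\ell\ge1$ with $g_i(\ell)>a\,g_i(-\ell)$. This inequality persists for all larger $\ell$. It therefore suffices to keep $\lambda_i(\Lambda)\le\ell_i\le\lambda_i(\alpha^2\Lambda)$.

If $\ell\ge D_i$ and $g_j(\ell)\le a\,g_j(-\ell)$, then two applications of the hypothesis give
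$$g_{j'}(\ell-D_i)\le g_j(\ell)\le a\,g_j(-\ell)\le a\,g_{j'}(D_i-\ell).$$
Hence $|\lambda_i(a)-\lambda_{i-1}(a)|\le D_i$.

Let $\tilde\lambda_i$ be the least $\ell\ge1$ with $\tilde g_i(\ell)>\alpha\Lambda\,\tilde g_i(-\ell)$. It lies in the interval $[\lambda_i(\Lambda),\lambda_i(\alpha^2\Lambda)]$. Set $\ell_0=\tilde\lambda_0$, and let $\ell_i$ be the integer closest to $\tilde\lambda_i$ among those within $D_i$ of $\ell_{i-1}$. Both ends of the interval move by at most $D_i$, so $\ell_i$ stays inside it. ∎

The second subroutine interpolates between clusterings $\sigma$ and $\tau$ of the same set. Repeatedly pair an unpaired center of $\sigma$ with an unpaired center of $\tau$, always taking the two closest. In particular, common centers are paired with themselves. Pair each leftover center with a blank.

For a set $J$ of pairs, the *hybrid* $\sigma_J$ opens the $\tau$-center of each pair in $J$ and the $\sigma$-center of each other pair. It treats a point $x$ by the first rule that applies.

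1. If $x$ is a $\tau$-inlier and the pair of $\tau(x)$ is in $J$, assign $x$ to $\tau(x)$.
2. If $x$ is a $\sigma$-inlier and the pair of $\sigma(x)$ is not in $J$, assign $x$ to $\sigma(x)$.
3. If $x$ is an inlier of both, assign it to the partner of whichever of $\sigma(x),\tau(x)$ was paired first.
4. Otherwise, $x$ is an outlier.

Taking no pairs gives $\sigma$, and taking all pairs gives $\tau$. Over all $J$, each point has at most three possible centers.

**Lemma 2.2 ($\mathtt{Hybrid}$).**

*(a) Every hybrid is a clustering of cost at most $2(\mathrm{cost}(\sigma)+\mathrm{cost}(\tau))$.*

*(b) The pairs can be ordered so that, whenever $\sigma$ and $\tau$ are $s$-safe, so is $\sigma_J$ for every prefix $J$.*

*(c) If $\ell\ge1$, $\sigma$ is $(-\ell)$-safe and $\tau$ is $(\ell-1)$-safe, we can find $J$ with $|J|\le3\ell$ such that $\sigma_J$ is $(\ell-1)$-safe.*

*Proof.* (a) All blanks are on one side, so the number of centers of a hybrid lies between those of $\sigma$ and $\tau$. In Rule 3, the chosen partner is open because Rules 1 and 2 failed. By the greedy choice, it is within $d(\sigma(x),\tau(x))$ of the center it is paired with. So $x$ is served at distance at most $2d(x,\sigma(x))+2d(x,\tau(x))$.

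(b) The status of each point as an inlier or outlier depends on at most one pair. Hence the number of outliers of $\sigma_J$ equals that of $\sigma$ plus $\sum_{j\in J}\delta_j$, for fixed integers $\delta_j$. Order the pairs by increasing $\delta_j$. The prefix sums are convex, so they are maximized at an endpoint.

(c) Initially there are at most $z+\ell$ outliers. Add pairs with $\delta_j<0$ until at most $(z-\ell+1)^+$ remain. This is possible because $\tau$ meets this bound, and it takes at most $2\ell$ pairs. If $\ell-1\le z$, we are done.

Otherwise $\tau$ has no outliers, so every $\delta_j\le0$. Add pairs whose $\tau$-side is blank until at most $k-(\ell-1-z)$ centers remain. This takes at most $\ell$ more pairs. ∎

The third subroutine is the main technical step. We construct it in Section 3.

**Lemma 2.3 ($\mathtt{Anchor}$).** *Suppose pairs $(V,\ell)$ with $\ell\geq1$ and $g_V(\ell)>A\,g_V(-\ell)$ arrive online, and consecutive pairs $(V,\ell),(V',\ell')$ satisfy $|V\oplus V'|\le\ell$ and $\ell/2\le\ell'\le2\ell$. For each pair we can compute a $(-\ell)$-safe clustering of $V$, called its anchor, with centers in $V$ and cost at most $241\alpha\beta\,g_V(-\ell)$. The center sets of consecutive anchors differ in $O(\ell)$ points, with an absolute constant. Each anchor takes $O(k+z+\ell)$ static calls and polynomial additional work.*

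### 2.2 Our Algorithm: $\mathtt{ConsistentClustering}$

We run $\mathtt{Width}$ on the functions $g_{V^{(t)}}$ with $\Lambda=A$ and $D_t=1$, as permitted by (1). The estimates are the costs of the clusterings $\mathtt{Static}(s)$. This gives a width $\ell_t\le k+z+1$ at each time $t$.

Time is divided into *phases*. A phase that starts at time $t$ has width $\ell=\ell_t$ and length $T=\max\{1,\lfloor\ell/4\rfloor\}$, and the next phase starts at time $t+T$. The next width satisfies $\ell'\geq 1$ and $|\ell'-\ell|\le T$, so $\ell/2\le\ell'\le2\ell$. Thus Lemma 2.3 applies to the starts of the phases.

*Starting a phase:* The phase inherits a clustering $\sigma$ of $V^{(t)}$ with centers in $V^{(t)}$. At time $0$ this is the empty clustering. We do the following.

1. Compute the anchor. Apply Lemma 2.2(c) to it and $\mathtt{Static}(\ell-1)$, and call the resulting $(\ell-1)$-safe hybrid the *target* $\tau$.
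2. Pair $\sigma$ with $\tau$ and order the pairs as in Lemma 2.2(b). Let $N$ be the number of *nontrivial* pairs, meaning those not of the form $(c,c)$. For $0\le i<T-1$, let $J_i$ be the shortest prefix with $\lceil(i+1)N/T\rceil$ nontrivial pairs. Let $J_{T-1}$ and $J_T$ contain all pairs.
3. For each center $c$ of $\sigma$ or $\tau$, form a list consisting of $c$ and all points that have $c$ as a possible center in these hybrids. Sort it by distance from $c$.

*Handling updates:* At time $t+i$, for $0\le i\le T$, call a current point *old* if it has been present continuously since time $t$, and *new* otherwise. The *proxy* of a center is the first old point on its list, if there is one.

We obtain a clustering $\pi_i$ of $V^{(t+i)}$ from $\sigma_{J_i}$. Keep its old inliers, and replace each center by its proxy, dropping centers that have none. If $\sigma_{J_i}$ has $k-e$ centers, make the $e$ earliest new points singleton clusters, or all new points if there are fewer.

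For $i<T$, the **output** is the center set of $\pi_i$. The next phase inherits $\pi_T$.

### 2.3 Analysis of Our Algorithm

**Approximation ratio:** We first compare $\pi_i$ with the hybrid it comes from.

**Lemma 2.4.** *We have $\mathrm{cost}(\pi_i)\le2\,\mathrm{cost}(\sigma_{J_i})$. If $\sigma_{J_i}$ is $s$-safe, then $\pi_i$ is $(s-i)$-safe.*

*Proof.* An old point $x$ assigned to $c$ is on the list of $c$. So the proxy of $c$ exists and is within $d(x,c)$ of $c$, which gives the cost bound.

There are at most $i$ new points, and $e\ge(s-z)^+$. So $\pi_i$ has at most $(z-s)^++(i-e)^+\le(z-s+i)^+$ outliers and at most $k-(e-i)^+\le k-(s-i-z)^+$ centers. ∎

By Lemmas 2.1, 2.2(a) and 2.3, the target satisfies
$$\mathrm{cost}(\tau)\le2(241\alpha\beta+\alpha^3A)\,g_{V^{(t)}}(1-\ell).$$
Since $A=O(\gamma^6)$, inequality (1) gives
$$\mathrm{cost}(\tau)\le O(\gamma^9)\cdot\mathrm{OPT}(V^{(t+i)})\qquad\text{for }0\le i\le\ell-1.\tag{2}$$

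In the first phase, $\sigma=\tau$. In a phase of length $1$, the only hybrid used is $\tau$. In both cases, Lemma 2.4 and (2) show that every output is feasible and has the required cost.

Now consider any other phase, with length $T\ge2$ and hence $\ell\ge8$. Let $\ell^-,T^-,\tau^-$ belong to the preceding phase. Then $\ell^-\ge4$, so $T^-\le\ell^-/4$ and $T\le\ell^-/2$.

By Lemma 2.4, the inherited clustering $\sigma$ costs at most $2\,\mathrm{cost}(\tau^-)$ and is $(\ell^--1-T^-)$-safe. So both $\sigma$ and $\tau$ are $(T-1)$-safe. Lemmas 2.2(b) and 2.4 now show that $\pi_i$ is $0$-safe for every $i<T$. Its cost is at most $8\,\mathrm{cost}(\tau^-)+4\,\mathrm{cost}(\tau)$. Since $T^-+T\le\ell^-$, bound (2) applies to both targets throughout the phase.

**Recourse:** We compare center sets along the following chain: the inherited clustering, the previous target, the previous anchor, the current anchor, the current target. Consecutive sets differ in at most $2T^-$, $6\ell^-$, $O(\ell^-)$ and $6\ell$ points, respectively. Hence $N=O(\ell)=O(T)$, and each step adds $O(1)$ nontrivial pairs to the prefix.

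Adding a trivial pair does not change the output. Adding a nontrivial pair opens or closes at most two proxies and one singleton. Each point is on at most four lists, so the update itself changes at most four proxies and two singletons.

At a phase boundary, the same count applies from $\pi_{T-1}$ to $\pi_T$. The latter is the empty-prefix hybrid of the new phase, in which every center is initially its own proxy. Thus every update has $O(1)$ recourse.

**Update time:** $\mathtt{Width}$ needs estimates only for $|s|\le k+z+1$. Together with Lemma 2.3, this gives $O(k+z)$ static calls per update. All other steps take polynomial time. This proves Theorem 1.2, given Lemma 2.3.

## 3 Maintaining Stable Anchors (Lemma 2.3)

Section 3.1 states the consequence of steepness that all our arguments use. Section 3.2 handles clusters that two consecutive solutions share, and Section 3.3 handles the others. Section 3.4 combines them using a selection algorithm, which we construct in Section 3.5.

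### 3.1 Admissible Clusterings

Fix consecutive pairs $(V,\ell)$ and $(V',\ell')$, and let
$$U=V\cup V',\qquad L=\max\{\ell,\ell'\},\qquad B=\alpha\beta\max\{g_V(-\ell),\,g_{V'}(-\ell')\}.$$

A nonempty set $I\subseteq V$ is an *island* of $V$ if $d(x,y)>24\,\mathrm{diam}(I)$ for all $x\in I$ and $y\in V\setminus I$. If two islands meet, one of largest diameter contains the other. So distinct islands of equal size are disjoint.

**Definition 3.1.** A clustering $\sigma$ of $V$ is *admissible* if:

- it is full, has slack at least $-\ell$, and has cost at most $B$;
- each center lies in its own cluster; and
- for each cluster $C$ with center $c$, either $C$ is an island of $V$, or $d(y,\sigma(y))\le d(y,c)$ for all inliers $y$.

Admissible clusterings of $V'$ are defined in the same way, with $\ell'$ in place of $\ell$.

In Sections 3.1–3.3, $\sigma$ and $\sigma'$ are admissible clusterings of $V$ and $V'$. In the proofs we regard both as clusterings of $U$ by treating the extra points as outliers. Each then has slack at least $-2L$.

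**Lemma 3.2.** *No clustering of $U$ has cost at most $1000B$ and slack at least $L$. In particular, the slack of $\sigma$ or $\sigma'$ cannot be raised by $3L$ at total cost at most $1000B$.*

*Proof.* Restricting such a clustering to $V$ and to $V'$ would show that both $g_V(\ell)$ and $g_{V'}(\ell')$ are at most $A\max\{g_V(-\ell),g_{V'}(-\ell')\}$. This contradicts the hypothesis of Lemma 2.3 for the pair that attains the maximum. ∎

It follows that $\sigma$ has more than $k-2L$ centers. Otherwise, being full, it would have no outliers in $V$, and its slack in $U$ would be at least $L$. The same holds for $\sigma'$.

We also use a simple fact. *If each of $9L$ clusters points to some other cluster, we can choose $3L$ of them so that no chosen cluster points to a chosen cluster.* This holds because graphs of out-degree at most one are $3$-colorable.

### 3.2 Canonical Representatives

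Let $C$ be a cluster of $\sigma$ with center $c$. Let $\rho(C)$ be the $\lceil0.9|C|\rceil$-th smallest distance from $c$ to a point of $C$. We define the *representative* of $C$ as follows.

If $C=\{c\}$, it is $c$. Otherwise $\rho(C)\ge1$, and we let $r_0$ be the least power of two that is at least $\rho(C)$. Start with $x=c$ and perform the following *descent*.

> For $r=r_0,r_0/2,\ldots,1$: move $x$ to the point $y\in\mathrm{Ball}_V(x,6r)$ that maximizes $|\mathrm{Ball}_V(y,r)|$, breaking ties by identifier.

The representative is the final position of $x$. For clusters of $\sigma'$, we use $V'$ instead.

Before the step at scale $r$, we have $d(x,c)\le12(r_0-r)$. So the descent depends only on the points within $12r_0\le24\rho(C)$ of $c$, and it ends at one of them. More than a tenth of the points of $C$ are at distance at least $\rho(C)$ from $c$. Hence *moving all centers to their representatives multiplies the cost by at most $241$.*

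Call a cluster of $\sigma$ or $\sigma'$ *private* if it contains no inlier of the other clustering. Let $p$ and $p'$ be the numbers of private clusters of $\sigma$ and $\sigma'$.

**Lemma 3.3.** *We have $|p-p'|\le47L$. The sets of representatives of $\sigma$ and $\sigma'$ differ in at most $p+p'+90L$ points.*

*Proof.* Call a cluster *shared* if all its points are inliers of both clusterings. For a common inlier $x$, let $e(x)=d(x,\sigma(x))+d(x,\sigma'(x))$. For a shared cluster $C$, let $\theta(C)$ be the $\lceil0.9|C|\rceil$-th smallest value of $e$ on $C$. Note that $\theta(C)\ge\rho(C)$.

A shared cluster $C$ with center $c$ is *crowded* if another center of the same clustering is within $48\theta(C)$ of $c$. It is *good* if it is not crowded and $\mathrm{Ball}_U(c,24\rho(C))\subseteq C$. A cluster that is neither private nor good is *bad*. We prove three claims.

**Claim 3.4.** *Each of the two clusterings has at most $15L$ bad clusters.*

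*Proof.* By symmetry, consider $\sigma$.

Suppose $3L$ clusters are neither private nor shared. In each, choose a $\sigma'$-inlier $x$ and a $\sigma'$-outlier $y$, and extend $\sigma'$ by assigning $y$ to $\sigma'(x)$. The new distance is at most $d(y,\sigma(y))+e(x)$. The slack rises by $3L$ and the cost is at most $4B$, contradicting Lemma 3.2.

Suppose $9L$ clusters are crowded. Let each point to a cluster whose center witnesses this. Choose $3L$ of them that do not point to one another, and merge each into the cluster it points to. Each point of a merged cluster $C$ pays at most $48\theta(C)$ more. More than a tenth of $C$ has $e(x)\ge\theta(C)$, so the total cost is at most $B+48\cdot10\cdot2B<1000B$. We have saved $3L$ centers, again a contradiction.

For the shared clusters that are not crowded, the balls $\mathrm{Ball}_U(c,24\rho(C))$ are pairwise disjoint. Such a ball contains no inlier $y$ of another cluster. This is immediate if $C$ is an island of $V$. Otherwise, admissibility would give $d(c,\sigma(y))\le2d(c,y)\le48\theta(C)$, making $C$ crowded.

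Finally, fewer than $3L$ of these balls contain an outlier. Otherwise we could serve $3L$ distinct outliers at total cost at most $25B$. The three counts sum to at most $15L$. ∎

Call good clusters $C$ of $\sigma$ and $C'$ of $\sigma'$ *twins* if $|C\cap C'|\ge0.9\max\{|C|,|C'|\}$. A cluster has at most one twin.

**Claim 3.5.** *In each clustering, at most $45L$ non-private clusters have no twin.*

*Proof.* For a good cluster $C$ with center $c$, let $Z(C)=\mathrm{Ball}_U(c,\theta(C))$. Within one clustering, these balls are disjoint.

Let $C,C'$ be good clusters of $\sigma,\sigma'$ with centers $c,c'$, and suppose $c'\in Z(C)$. Since $C$ is not crowded, $c$ is the center of $\sigma$ nearest to $c'$. So every $x\in C'$ satisfies $e(x)\ge d(c',\sigma(x))\ge d(c',c)$, and therefore $c\in Z(C')$. The converse follows by symmetry. By disjointness, the relation $c'\in Z(C)$ is a matching between good clusters.

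Call a good cluster $C$ *clean* if $Z(C)$ contains no center of a bad cluster of the other clustering. By Claim 3.4, at most $15L$ good clusters on each side are not clean.

Let $C$ be a clean cluster of $\sigma$, and let $x\in C$ satisfy $e(x)\le\theta(C)$. Then $\sigma'(x)\in Z(C)$. The cluster of $\sigma'(x)$ is neither private nor bad, so it is good and is matched to $C$. Thus each clean cluster has at least $90\%$ of its points in its partner, and two matched clean clusters are twins.

A non-private cluster without a twin is therefore bad, or good but not clean, or matched to a cluster that is not clean. There are at most $15L$ of each kind. ∎

**Claim 3.6.** *Twins have the same representative.*

*Proof.* Let the twins $C,C'$ have centers $c,c'$, and write $\rho=\rho(C)$ and $\rho'=\rho(C')$. If one twin is a singleton, then $C=C'$. Otherwise, assume by symmetry that $1\le\rho'\le\rho$.

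Both clusters are good and lie in $V\cap V'$. So each descent is unchanged if we run it in $U$, and every ball it examines lies inside its own cluster. Let $M$ be the set of points of $C\cap C'$ that are within $\rho$ of $c$ and within $\rho'$ of $c'$. Then $|M|\ge0.7\max\{|C|,|C'|\}$.

For $r\ge\rho'$, let $y_r$ maximize $|\mathrm{Ball}_U(y,r)|$ over $y\in\mathrm{Ball}_U(c',2r)$, with ties broken by identifier. Suppose either descent begins its step at scale $r\ge\rho'$ within $4r$ of $c'$. Then all of $\mathrm{Ball}_U(c',2r)$ is available to it. The winning ball has at least $|\mathrm{Ball}_U(c',r)|\ge|M|$ points. It and $M$ both contain more than half of that descent's cluster, so they meet. The winner is thus within $r+\rho'\le2r$ of $c'$, and must be $y_r$. In particular, the next step begins within $4(r/2)$ of $c'$.

Both descents satisfy this condition initially, since $d(c,c')\le\rho+\rho'\le2\rho$. Let $r'_0$ be the first scale of the descent of $C'$. After the step at scale $r'_0$, both descents are at $y_{r'_0}$, and from then on they coincide. ∎

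The bound on the representatives follows from Claims 3.5 and 3.6. The numbers of clusters of $\sigma$ and $\sigma'$ differ by at most $2L$, so Claim 3.5 also gives $|p-p'|\le47L$. This proves Lemma 3.3. ∎

### 3.3 The Structure of Ties

It remains to control the private clusters.

**Definition 3.7 (Pool).** Let $w$ be the size of the $6\ell$-th smallest cluster of $\sigma$. The *pool* $\mathcal I$ of $\sigma$ consists of the islands of $V$ of size $w$ that are clusters of $\sigma$ or contain only outliers. If $\sigma$ has fewer than $6\ell$ clusters, its pool is empty. Let $Q\subseteq\mathcal I$ be the set of members that are clusters, and let $q=|Q|$. Define $w',\mathcal I',Q',q'$ likewise from $\sigma'$, $V'$ and $\ell'$.

For a family $F$ of nonempty point sets, let $\varphi(F)$ be the least norm obtained by choosing a center in each member and concatenating the distances within the members to their centers. The function $\varphi$ is monotone and subadditive.

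**Lemma 3.8.** *Suppose $p,p'\ge45L$. Then:*

*(a) $p\le|Q\setminus Q'|+25L$;*

*(b) $|q-q'|\le91L$;*

*(c) every $F\subseteq\mathcal I$ with $\varphi(F)\le B$ satisfies $|F\setminus\mathcal I'|\le39L$.*

*The same statements hold with $\sigma$ and $\sigma'$ interchanged.*

*Proof.* We first identify the sizes of the private clusters, and then show that clusters of this size are isolated.

**Claim 3.9.** *We have $w=w'$, and in each clustering all but $6L$ private clusters have size $w$.*

*Proof.* Let $n_j$ be the $j$-th smallest cluster size of $\sigma$, and let $b$ be the $3L$-th largest size of a private cluster of $\sigma$. Define $n'_j$ and $b'$ likewise. Since $p,p'\ge9L$, we have $b\ge n_{6L}$ and $b'\ge n'_{6L}$.

If $n_{3L}<b'$, replace the $3L$ smallest clusters of $\sigma$ by the $3L$ largest private clusters of $\sigma'$. This gains at least $3L$ inliers at total cost at most $2B$, contradicting Lemma 3.2. So $n_{3L}\ge b'$, and symmetrically $n'_{3L}\ge b$. Hence
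$$n_{3L}\ge b'\ge n'_{6L}\ge n'_{3L}\ge b\ge n_{6L}\ge n_{3L}.$$
All these numbers are equal. They equal both $w$ and $w'$, because $6\ell$ and $6\ell'$ lie in $[3L,6L]$. On each side, fewer than $3L$ clusters are smaller than $w$, and fewer than $3L$ private clusters are larger. ∎

**Claim 3.10.** *Let $\pi$ be a clustering of $U$ with cost at most $2B$ and slack at least $-2L$, whose centers lie in their own clusters. Suppose there is a family of $3L$ disjoint sets, called spares, each consisting of $w$ outliers of $\pi$, whose $\varphi$-value is at most $B$. Then all but $19L$ of the clusters of $\pi$ of size $w$ are islands of $V$ and belong to $\mathcal I'$.*

*Proof.* Consider a cluster $C$ of $\pi$ of size $w$, with center $c$ and radius $\mathrm{rad}(C)=\max_{x\in C}d(x,c)$. Let $\eta(C)$ be the largest value of $d(x,\sigma'(x))$ over $\sigma'$-inliers $x$ with $x\in C$ or $\sigma'(x)\in C$, or $0$ if there is none. Set
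$$r(C)=49\,\mathrm{rad}(C)+\eta(C).$$
Each distance of $\sigma'$ is used by at most two clusters. So the vector with one entry $r(C)$ per cluster has norm at most $49\cdot2B+2B=100B$.

Give $C$ the first of the following types that applies, if any.

1. Another center of $\pi$ is within $2r(C)$ of $c$.
2. $\mathrm{Ball}_U(c,r(C))$ contains an inlier $y$ of another cluster.
3. $\mathrm{Ball}_U(c,r(C))$ contains an outlier $y$.

The balls of the clusters not of type 1 are disjoint, so the witnesses $y$ are distinct. Fewer than $3L$ clusters have type 3, since serving their witnesses would contradict Lemma 3.2.

Suppose $9L$ clusters have type 1 or 2. Let each point to the other cluster in its definition, and choose $3L$ that do not point to one another. Replace the chosen clusters by the spares. This preserves the numbers of centers and inliers. Now assign the former center $c$ of each chosen cluster to the center of the cluster it points to. Its distance is at most $2r(C)$ for type 1, and at most $r(C)+d(y,\pi(y))$ for type 2. We gain $3L$ inliers at total cost at most $2B+B+200B+2B$, contradicting Lemma 3.2.

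So all but $12L$ clusters of size $w$ satisfy $\mathrm{Ball}_U(c,r(C))\subseteq C$. For such a cluster, all distances between $C$ and $U\setminus C$ exceed $24\,\mathrm{diam}(C)+\eta(C)$. Thus $C$ is an island of $U$, and no assignment of $\sigma'$ crosses its boundary. Every cluster of $\sigma'$ that meets $C$ is therefore contained in $C$.

Discard the at most $L$ clusters $C$ that meet $V\oplus V'$. Also discard those that contain a cluster of $\sigma'$ of size less than $w$; there are at most $6L$ of these, since $w=w'$. Each remaining $C$ is an island of both $V$ and $V'$, and it is a cluster of $\sigma'$ or contains only outliers of $\sigma'$. So it belongs to $\mathcal I'$. ∎

Apply Claim 3.10 to $\pi=\sigma$, with private clusters of $\sigma'$ of size $w$ as the spares. All but $19L$ clusters of $\sigma$ of size $w$ lie in $Q\cap\mathcal I'$. In particular, $|Q\setminus\mathcal I'|\le19L$.

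By Claim 3.9, all but $25L$ private clusters of $\sigma$ lie in $Q$, and none lies in $Q'$. Conversely, every member of $(Q\cap\mathcal I')\setminus Q'$ is private. Hence
$$p-25L\le|Q\setminus Q'|\le p+19L.$$
This proves (a) and shows that $q\ge20L$. Combining it with the symmetric bounds gives $|q-q'|\le|p-p'|+44L\le91L$, which is (b).

For (c), suppose $F$ has $20L$ members outside $Q\cup\mathcal I'$. They consist of outliers of $\sigma$. Use them to replace $20L$ members of $Q$ in $\sigma$. The resulting clustering has the same slack and cost at most $2B$, and the removed members provide spares. It has $20L$ clusters of size $w$ outside $\mathcal I'$, contradicting Claim 3.10. Thus $|F\setminus\mathcal I'|\le20L+19L$. This proves Lemma 3.8. ∎

### 3.4 Proof of Lemma 2.3

We first observe that the static algorithm can choose members of a pool.

**Lemma 3.11.** *Let $\mathcal I$ be a family of disjoint subsets of $V$ of a common size $w$, and let $0\le j\le|\mathcal I|$. One static call finds $j$ members, together with centers, whose cost is at most $\alpha\min\{\varphi(F):F\subseteq\mathcal I,\ |F|=j\}$.*

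*Proof.* Assume $j\ge1$. Keep the distances within members, and set all distances between different members to $\alpha n\Delta$. Ask for $j$ centers and $(|\mathcal I|-j)w$ outliers. The optimum is at most the stated minimum, which is at most $n\Delta f(1)$. Serving any point from a different member costs at least $\alpha n\Delta f(1)$, so the returned solution does not do this. Its $jw$ inliers must therefore form $j$ whole members. ∎

Now consider a sequence of *rounds*. Round $i$ presents such a family $\mathcal I_i$ and an integer $0\le q_i\le|\mathcal I_i|$. Define
$$h_i(s)=\min\{\varphi(F):F\subseteq\mathcal I_i,\ |F|\ge q_i+s\},$$
with value $\infty$ if no such $F$ exists. Rounds $i-1$ and $i$ are *$D$-linked* if, for $\{j,j'\}=\{i-1,i\}$, every $F\subseteq\mathcal I_j$ with $\varphi(F)\le\Gamma\max\{h_{i-1}(0),h_i(0)\}$ satisfies
$$|F\setminus\mathcal I_{j'}|+|q_i-q_{i-1}|\le D.$$
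We prove the next lemma in Section 3.5.

**Lemma 3.12 ($\mathtt{Selector}$).** *Suppose each round $i\ge1$ comes with a positive integer $D_i$ and is $D_i$-linked to the previous round. We can choose online $Q_i\subseteq\mathcal I_i$ with $|Q_i|=q_i$ and $\varphi(Q_i)\le\Gamma h_i(0)$, so that $|Q_i\oplus Q_{i-1}|=O(D_i)$ with an absolute constant. Round $i$ uses $O(|\mathcal I_i|+1)$ static calls.*

Given $(V,\ell)$, let $\sigma_0=\mathtt{Static}(-\ell)$, and compute its pool $\mathcal I$ and the number $q$. For $Q\subseteq\mathcal I$ of size $q$, let $\sigma_0[Q]$ be obtained by replacing the $q$ clusters in the pool by the members of $Q$. We choose their centers by applying Lemma 3.11 to the family $Q$.

The clustering $\sigma_0[Q]$ is full and has the same cluster sizes and slack as $\sigma_0$. It also has the same pool, because distinct islands of size $w$ are disjoint. Since $h(0)\le\mathrm{cost}(\sigma_0)$, any $Q$ returned by $\mathtt{Selector}$ satisfies
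$$\mathrm{cost}(\sigma_0[Q])\le(1+\alpha\Gamma)\,\mathrm{cost}(\sigma_0)\le\alpha\beta\,g_V(-\ell).$$

To check the last condition of admissibility, let $c$ be the center of a cluster outside $Q$. A point in a member of $Q$ is closer to its own center than to $c$, since that member is an island. Every other inlier keeps its center from $\sigma_0$, where it was assigned to a nearest one. Thus $\sigma_0[Q]$ is admissible, both when compared with the preceding pair and when compared with the following one.

**The algorithm $\mathtt{Anchor}$:** We keep one running copy of $\mathtt{Selector}$ and the clustering $\sigma_0[Q]$ chosen for the previous pair. For a new pair we do the following.

1. Compute $\sigma_0$ and its pool. Start a fresh copy of $\mathtt{Selector}$ with this pool as round $0$, obtaining $Q^*$.
2. Compare $\sigma_0[Q^*]$ with the previous clustering. If one of the two has fewer than $45L$ private clusters, or if this is the first pair, set $Q=Q^*$ and let the fresh copy replace the running one.
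3. Otherwise, discard the fresh copy. Give the pool to the running copy with $D=130L$, and let $Q$ be its answer.
4. Store $\sigma_0[Q]$. Return it as the anchor, with every center moved to its representative.

Step 3 is valid by Lemma 3.8(b) and (c), applied to the two clusterings compared in Step 2. Indeed, $\Gamma h(0)\le B$ for both pools, so the two rounds are $130L$-linked.

The anchor has at most $z+\ell$ outliers and cost at most $241\alpha\beta\,g_V(-\ell)$. The pool has at most $k+z+\ell$ members, which bounds the number of static calls.

Finally, let $\sigma,\sigma'$ be consecutive stored clusterings. If $p,p'\ge45L$, then $\sigma'$ came from Step 3, and Lemmas 3.8(a) and 3.12 give $p=O(L)$. So $\min\{p,p'\}=O(L)$ in all cases. By Lemma 3.3, the center sets of the two anchors differ in $O(L)=O(\ell)$ points. ∎

### 3.5 The Algorithm $\mathtt{Selector}$ (Proof of Lemma 3.12)

Linking implies that $h_{j'}(s-D_i)\le h_j(s)$ whenever $\{j,j'\}=\{i-1,i\}$ and $h_j(s)\le\Gamma h_j(0)$. So we may run $\mathtt{Width}$ on the functions $h_i$ with $\Lambda=2\alpha$, using the estimates from Lemma 3.11. We obtain integers $m_i\ge1$ with $|m_i-m_{i-1}|\le D_i$ and
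$$h_i(m_i)>2\alpha\,h_i(-m_i),\qquad h_i(m_i-1)\le2\alpha^3h_i(1-m_i).\tag{3}$$

Let $u_i=D_1+\dots+D_i$. We group the rounds into *epochs*, the first of which starts in round $0$. If an epoch starts in round $a$, the next one starts in the first round $b$ with $u_b-u_a\ge m_a/8$.

In round $a$, we compute a *core* $K\subseteq\mathcal I_a$ of size $(q_a-m_a)^+$ with $\varphi(K)\le\alpha h_a(-m_a)$. We extend it to a *reservoir* $R\subseteq\mathcal I_a$ of size $q_a+m_a-1$, using members of an $\alpha$-approximate solution for $h_a(m_a-1)$. By (3),
$$\varphi(R)\le(\alpha+2\alpha^4)\,h_a(1-m_a)\le(\Gamma/2)\,h_a(1-m_a).$$

In round $0$, we select any $q_0$ members of $R$. In each later round $i$, we change the selection as follows.

1. If a new epoch starts, drop all members outside the reservoir of the epoch that just ended.
2. Drop the members that are not in $\mathcal I_i$. Then drop $100D_i$ members outside the current reservoir $R$, or all of them if there are fewer.
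3. Bring the size to $q_i$, by dropping arbitrary members or by adding members of $R\cap\mathcal I_i$.

For the analysis, fix an epoch that starts in round $a$. Call a family $F$ *light* if $\varphi(F)\le(\Gamma/2)h_a(1-m_a)$. Both $K$ and $R$ are light.

**Claim 3.13.** *Let $F$ be light.*

*(a) If $j\ge a$ and $u_j-u_a<m_a$, then $\varphi(F)\le(\Gamma/2)h_j(0)$.*

*(b) If round $i$ belongs to the epoch or starts the next one, then $|(F\cap\mathcal I_a)\setminus\mathcal I_i|$ and $|(F\cap\mathcal I_i)\setminus\mathcal I_a|$ are both at most $u_i-u_a-|q_i-q_a|$.*

*Proof.* The shift inequality for $h$ holds at all nonpositive arguments. Iterating it gives $h_a(1-m_a)\le h_a(u_a-u_j)\le h_j(0)$, which proves (a).

For each $a<j\le i$, part (a) applies to round $j-1$. So we may apply the linking condition to $F\cap\mathcal I_{j-1}$ and to $F\cap\mathcal I_j$. Summing over $j$ proves (b). ∎

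By (b), we have $|R\cap\mathcal I_i|\ge q_i$ throughout the epoch. So Step 3 is always possible.

**Claim 3.14.** *Suppose the next epoch starts in round $b$, with core $K'$ and reservoir $R'$. Let $E=u_b-u_a$. Then $|R\setminus R'|\le35E$.*

*Proof.* We have $m_a\le8E$ and $m_b\le m_a+E\le9E$.

First suppose $h_a(-m_a)\le h_b(-m_b)$. The family $(K\cap\mathcal I_b)\cup K'$ has $\varphi$-value at most $2\alpha h_b(-m_b)$. By (3), it has fewer than $q_b+m_b$ members. Claim 3.13(b) then gives $|K\cup K'|\le q_b+m_b+E$.

Otherwise $K'$ is light. By the same argument, $K\cup(K'\cap\mathcal I_a)$ has fewer than $q_a+m_a$ members, and Claim 3.13(b) gives $|K\cup K'|\le q_b+m_a+E$.

Since $|K'|\ge q_b-m_b$, both cases give $|K\setminus K'|\le19E$. Also $|R\setminus K|\le2m_a\le16E$. ∎

In the first epoch, the selection stays inside the reservoir, so its cost is bounded by Claim 3.13(a). Now consider the epoch that starts in round $b$. Call the selected members outside $R'$ the *backlog*. After Step 1 of round $b$, the backlog is contained in $R\setminus R'$, and it never grows during the epoch. There are two cases.

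*Case 1: $D_b\ge E/2$.* The backlog has at most $70D_b$ members, so Step 2 clears it in round $b$. The selection stays inside $R'$ for the whole epoch, and Claim 3.13(a) bounds its cost.

*Case 2: $D_b<E/2$.* Then $E<2(u_{b-1}-u_a)<m_a/4$, so $3E<m_b<5m_a/4$. Every round $j$ of the epoch satisfies $u_j-u_a<m_a/4+m_b/8<m_a$. Applying Claim 3.13(a) to both reservoirs gives
$$\varphi(Q_j)\le\varphi(R)+\varphi(R')\le\Gamma h_j(0).$$
Suppose the following epoch starts in round $c$. The initial backlog has size at most $35E\le12m_b\le96(u_c-u_b)$. In each round $j$ before $c$, Step 2 clears the backlog or reduces it by $100D_j$. So at most $96D_c$ members remain when round $c$ begins.

In both cases, the cost bound holds, and Step 1 of any round $i$ drops at most $96D_i$ members. Since $\varphi(Q_{i-1})\le\Gamma h_{i-1}(0)$, linking shows that Step 2 drops at most $101D_i$ members. Step 3 makes at most as many changes as the first two steps together, plus $|q_i-q_{i-1}|\le D_i$. Hence $|Q_i\oplus Q_{i-1}|=O(D_i)$. One static call for each possible size provides all the estimates, cores and reservoirs. This proves Lemma 3.12, and with it Theorem 1.2. ∎

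## Conclusions and Future Work

For every monotone symmetric norm, clustering with an exact outlier budget can be maintained with constant worst-case recourse, losing only a polynomial in the static approximation ratio. Our reduction calls a static algorithm after every update. The main remaining question is whether $k$-median and $k$-means with outliers admit the same guarantees with $\tilde O(k+z)$ update time. It would also be interesting to find the least number of center changes per update that permits a constant approximation.

## A State of the Art for Clustering with Low Recourse

All algorithms below give a constant approximation in general metrics. All are fully dynamic except [GKLX21], where $n$ is the number of insertions.

| Reference | Objective | Outliers | Recourse | Update time |
|---|---|---|---|---|
| [ŁHG+24, FS25] | $k$-center | none | $O(1)$ worst-case | polynomial |
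| [BCF+25] | $k$-center | none | $O(1)$ expected amortized | $\tilde O(k)$ expected amortized |
| [GS26] | $k$-center | none | $O(1)$ worst-case | $\tilde O(k)$ worst-case |
| [BCF25] | $k$-median | none | $O(\log^2\Delta)$ amortized | $\tilde O(k)$ amortized |
| [Fan26] | $k$-median, $k$-means | none | $O(\log^3\Delta)$ worst-case | $\tilde O(k)$ worst-case |
| [GKLX21] | $k$-median, insertions only | budget exceeded | $O(k^2\log^2(n\Delta))$ in total | polynomial |
| Corollary 1.3 | $k$-median, $k$-means | at most $z$ | $O(1)$ worst-case | polynomial |
| Theorem 1.2, with $\gamma=O(1)$ | any monotone symmetric norm | at most $z$ | $O(1)$ worst-case | $O(k+z)$ static calls and polynomial work |
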